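\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip,geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\half}{\tfrac12}

\title{A Criterion for the Exact Huber Rate of Time-Varying\\ First-Order Methods at Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drori and Teboulle conjectured, and Kim proved, that the worst case of gradient descent with a constant stepsize is a Huber function or a quadratic. We show that the Huber rate is exact for a large class of methods whose coefficients follow no pattern. Consider a first-order method that has exponentially fading memory, satisfies a sufficient descent inequality, and does not overshoot minimizers on a slightly larger class of functions. Once its total stepsize $s_N$ exceeds a threshold depending only on the constants in these conditions, its worst-case objective gap on $L$-smooth convex functions is exactly $LD^2/(4s_N+2)$. This covers gradient descent with arbitrary normalized stepsizes in $(0,2-\delta]$ and, in explicit stepsize ranges, asynchronous gradient descent with arbitrary bounded delays, the heavy-ball method, and optimistic gradient descent. Without the overshoot condition, the rate is asymptotically multiplied by the square of the worst-case overshoot. We do not estimate the threshold.
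\end{abstract}

\section{Introduction}
Let $f\colon\mathbb{R}^d\to\mathbb{R}$ be convex and $L$-smooth. An $N$-step first-order method is an array $h=(h_{kj})_{0\le j<k\le N}$, which generates
\[
x_k=x_0-\frac1L\sum_{j<k}h_{kj}\,g_j,\qquad g_j=\nabla f(x_j).
\]
Its \emph{rate} $r(h)$ is the least $r$ such that $f(x_N)-\inf f\le rLD^2$ in every dimension, whenever $f$ has a minimizer $x_\star$ with $\norm{x_0-x_\star}\le D$. Write $s_k=\sum_{j<k}h_{kj}$. A Huber function whose linear part contains all the iterates gives $r(h)\ge1/(4s_N+2)$. This paper asks which methods satisfy
\begin{equation}\label{eq:huber}
r(h)=\frac1{2(2s_N+1)}.
\end{equation}

For gradient descent with a constant stepsize $\alpha\in(0,2)$, Drori and Teboulle~\cite{DT} conjectured that \eqref{eq:huber} holds unless the quadratic $\frac L2x^2$ performs worse, and proved this for $\alpha\le1$. Grimmer, Shu, and Wang~\cite{GSW} conjectured a low-rank certificate at the stepsize where the two functions tie. Kim~\cite{Kim} proved the first conjecture and Zhang~\cite{Zhang} the second. Formula \eqref{eq:huber} is also known for stepsize schedules in $[0,3/2]^N$~\cite{GS} and for specially designed methods~\cite{TV,KF,GSWc,LG}; see~\cite{THG,Peppy} for the fast gradient method. These proofs construct multipliers fitted to the coefficients at hand.

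We deduce \eqref{eq:huber} from three conditions whose constants may be arbitrarily loose. They are stated for $L=1$ and involve a constant $K\ge1$ and weights $\gamma_0,\dots,\gamma_{N-1}>0$. The weight $\gamma_j$ is the long-run coefficient of $g_j$. Set
\[
t_k=\sum_{j<k}\gamma_j,\qquad z_k=x_0-\sum_{j<k}\gamma_jg_j.
\]
A natural choice is $\gamma_j=h_{Nj}$, for which $z_N=x_N$.
\begin{itemize}
\item[(M)] \emph{Fading memory.} For all $j<k\le N$, we have $\gamma_j\le K$ and $|h_{kj}-\gamma_j|\le K\gamma_j\,e^{-(t_k-t_j)/K}$.
\item[(D)] \emph{Sufficient descent from any state.} Let $i<N$, let $g_0,\dots,g_{i-1}$ be arbitrary vectors, and let $g_k=\nabla f(x_k)$ for $k\ge i$, where $f$ is convex and $1$-smooth. Then
\[
\sum_{k=i}^{N-1}\gamma_k\norm{g_k}^2\le K\Big(f(x_i)-\inf f+\sum_{j<i}\gamma_je^{-(t_i-t_j)/K}\norm{g_j}^2\Big).
\]
\item[(O)] \emph{No overshoot, with a margin.} If the same iteration is run on a $(1+1/K)$-smooth convex function, then $\norm{z_N-x_\star}\le\norm{x_0-x_\star}$ for each minimizer $x_\star$.
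\end{itemize}

\begin{theorem}\label{thm:main}
For every $K$ there is a threshold $S_0(K)$ such that \eqref{eq:huber} holds for every $N$ and every $N$-step method satisfying (M), (D), (O), and $s_N\ge S_0(K)$.
\end{theorem}

The coefficients need not be constant, periodic, or monotone, and they may depend on $N$. Section~\ref{sec:apps} shows that, given (M), one eigenvalue bound implies both (D) and (O). This yields the following exact rates, again stated for $L=1$.

\begin{corollary}\label{cor:examples}
For every $\delta\in(0,2)$ there is $S(\delta)$ such that each method below satisfies \eqref{eq:huber} whenever $s_N\ge S(\delta)$.
\begin{enumerate}
\item[(a)] Gradient descent with arbitrary stepsizes $\alpha_k\in(0,2-\delta]$. Here $s_N=\sum_{k<N}\alpha_k$.
\item[(b)] Asynchronous gradient descent $z_{k+1}=z_k-\alpha\nabla f(z_{k-\nu_k})$ with output $z_N$, arbitrary delays $0\le\nu_k\le\min\{k,\nu\}$, and $0<\alpha\le\frac{2-\delta}{2\nu+1}$. Here $s_N=N\alpha$.
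\item[(c)] The heavy-ball method $x_{k+1}=x_k-\alpha_kg_k+\beta(x_k-x_{k-1})$ with $x_{-1}=x_0$, any $\beta\in[0,1)$, and arbitrary $0<\alpha_k\le(2-\delta)\frac{(1-\beta)^2}{1+\beta}$. Here $s_N=\sum_{k<N}\alpha_k\frac{1-\beta^{N-k}}{1-\beta}$.
\item[(d)] Optimistic gradient descent $x_{k+1}=x_k-2\alpha g_k+\alpha g_{k-1}$ with $g_{-1}=0$ and $0<\alpha\le\frac{2-\delta}3$. Here $s_N=(N+1)\alpha$.
\end{enumerate}
\end{corollary}

The threshold is independent of $\nu$ and $\beta$. In (b), the delays leave the worst case exactly unchanged. Since the upper bounds hold for every admissible array, they remain valid, with the realized $s_N$, when the stepsizes or delays are chosen adaptively. We do not estimate $S(\delta)$. It must diverge as $\delta\to0$, so our results do not recover those of~\cite{Kim,Zhang} at the balancing stepsize, which tends to $2$.

The margin in (O) cannot be removed. Gradient descent with stepsizes $(2,1,\dots,1)$ satisfies (M) and (D) and never overshoots on $1$-smooth functions. Yet on a function that is quadratic for $x\ge0$ and Huber for $x\le0$, its first step only reflects $x_0=1$, so \eqref{eq:huber} fails. Our second theorem determines the cost of overshooting. Let $\rho(h)$ be the supremum of $\norm{x_N-x_\star}/\norm{x_0-x_\star}$ over $L$-smooth convex functions, their minimizers, and $x_0\neq x_\star$.

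\begin{theorem}\label{thm:overshoot}
For every $K$ and $\epsilon>0$ there is $S_1(K,\epsilon)$ such that every method satisfying (M), (D), and $s_N\ge S_1(K,\epsilon)$ has
\[
\big|\,2(2s_N+1)\,r(h)-\rho(h)^2\big|\le\epsilon.
\]
\end{theorem}

For the heavy-ball method and for delayed gradients on smooth convex functions, the analytical guarantees we know of give the order of convergence~\cite{GFJ,ASS,SK}. The frequency-domain tests of~\cite{LRP,KS} concern stability and linear rates, and require time-invariant coefficients.

Our proof subtracts a locally constant gradient from the trajectory. The remainder is nearly a trajectory of the same method on another convex function, so (D) and (O) apply to it. This remainder vanishes on the Huber trajectory, which is why loose constants suffice for an exact rate. To control the error in the comparison, we sum interpolation inequalities between distant iterates with product weights. That step was suggested by the rank-one block $\lambda_{ij}=d_ic_j$ of~\cite{GSW}. Using earlier iterates as comparison points is familiar from~\cite{SZ}, and the sequence $z_k$ from~\cite{GFJ,Mania}.

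\section{Preliminaries}
We take $L=1$ and write $T=2s_N+1$ and $S=t_N$. Replacing $f$ by $\lambda^2f(\cdot/\lambda)$ scales trajectories by $\lambda$, so $r(h)$ is the best constant in $f(x_N)-\inf f\le r\norm{x_0-x_\star}^2$.

Throughout, (M) holds, and (D) holds until Section~\ref{sec:apps}. Positive constants $c,C$ depend only on $K$, and subscripts record any further dependence. All statements assume that $S$ is large in terms of $K$ and of any fixed interval lengths. The symbol $o(\cdot)$ refers to $S\to\infty$ with these fixed, uniformly over methods and functions.

\begin{lemma}\label{lem:lower}
We have $r(h)\ge1/(2T)$.
\end{lemma}
\begin{proof}
By (M), $|s_k-t_k|\le C$, so $s_k\le2s_N$ for all $k$. Let $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-\half$ otherwise. From $x_0=T$, the iterates are $x_k=T-s_k\ge1$. Hence $f(x_N)=T/2=x_0^2/(2T)$.
\end{proof}

\paragraph{Performance estimation}
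To a point $x$ with gradient $g$ we attach $y=x-g$ and $\varphi=f(x)-\half\norm g^2\ge\inf f$. In these variables, the interpolation inequalities of~\cite{THG} read
\begin{equation}\label{eq:Q}
Q_{ij}=\varphi_i-\varphi_j-\ip{g_j,y_i-y_j}\ge0.
\end{equation}
The \emph{envelope} $f(x)=\min_w\{\Phi(w)+\half\norm{x-w}^2\}$ of a finite convex function $\Phi$ is convex and $1$-smooth. It has the same infimum and minimizers as $\Phi$, and satisfies $g\in\partial\Phi(y)$ and $\varphi=\Phi(y)$ at every point. Given finitely many samples of a $1$-smooth convex function, its \emph{truncation} is the envelope of
\begin{equation}\label{eq:trunc}
\Phi(w)=\max\Big\{\min_i\varphi_i,\ \max_j\big(\varphi_j+\ip{g_j,w-y_j}\big)\Big\}.
\end{equation}
By \eqref{eq:Q}, the truncation reproduces the samples and is minimized at any $y_i$ with least $\varphi_i$.

\paragraph{A continuous clock}
Let step $k$ occupy the interval $[t_k,t_{k+1})$. For $t$ in this interval, or for $t=S$ and $k=N$, put $\omega(t,\tau)=1-h_{kj}/\gamma_j$ if $\tau$ lies in step $j<k$, and $\omega(t,\tau)=1$ if $t_k\le\tau\le t$. Then $|\omega(t,\tau)|\le Ce^{-(t-\tau)/K}$.

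A \emph{signal} is a bounded, piecewise continuous $g\colon[0,S]\to\mathbb{R}^d$, together with a point $x_0$. It determines
\[
z(t)=x_0-\int_0^tg,\qquad x(t)=z(t)+\int_0^t\omega(t,\tau)g(\tau)\,d\tau,\qquad y=x-g,\qquad\kappa=\ip{g,y-z}.
\]
Let $s(t)=t-\int_0^t\omega(t,\tau)\,d\tau$. Both $x$ and $s$ are constant on each step, $s(t_k)=s_k$, and $|s(t)-t|\le C$. A signal is a \emph{run from time $a$} if $g(t)=\nabla f(x(t))$ for all $t\ge a$ and some $1$-smooth convex $f$. We then write $\varphi(t)=f(x(t))-\half\norm{g(t)}^2$. The runs from time $0$ are exactly the trajectories of the method. Define
\[
E(t)=\int_0^te^{-(t-\tau)/K}\norm{g(\tau)}^2d\tau,\qquad\cE[a,b]=E(a)+\int_a^b\norm g^2 .
\]
A subscript on $E$, $\cE$, or $\kappa$ names the signal when needed. By Cauchy--Schwarz, every signal satisfies, for $t,t'\in[a,b]$,
\begin{equation}\label{eq:basic}
\begin{gathered}
\norm{x(t)-z(t)}^2\le CE(t),\qquad E(t)+\int_a^b(E+|\kappa|)\le C\cE[a,b],\\
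\norm{x(t)-x(t')}^2\le C(1+b-a)\,\cE[a,b].
\end{gathered}
\end{equation}
Differentiating $\norm{z-w}^2$ gives, for any point $w$,
\begin{equation}\label{eq:dist}
\int_a^b\ip{g,y-w}=\half\norm{z(a)-w}^2-\half\norm{z(b)-w}^2+\int_a^b\kappa .
\end{equation}

Now consider a run from time $a$, and let $b\ge a+1$. Averaging $\norm{g(t)}\le\norm{g(t')}+\norm{x(t)-x(t')}$ over a unit interval shows that $\norm{g}^2\le C\cE[a,b]$ on $[a,b]$, and that $\norm{g(t)}^2\le CE(t)$ for $t\ge a+1$. Hence \eqref{eq:Q} and \eqref{eq:dist} with $w=y(a)$ give
\begin{equation}\label{eq:compare}
\int_a^b\big(\varphi(t)-\varphi(a)\big)\,dt\le C\cE[a,b].
\end{equation}
Condition (D) becomes
\begin{equation}\label{eq:D}
\int_a^S\norm g^2\le C\big(f(x(a))-\inf f+E(a)\big).
\end{equation}
Indeed, let $a$ lie in step $k$ and let $\inf f=0$. On $[a,t_{k+1})$ we have $\norm g^2\le2f(x_k)$, and also $f(x_{k+1})\le2f(x_k)+\norm{x_{k+1}-x_k}^2\le C(f(x_k)+E(a))$. Replacing $g$ by its mean on each step up to $k$ leaves $x$ unchanged, so (D) with $i=k+1$ bounds the rest of the integral.

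\begin{lemma}\label{lem:runs}
A run from time $a$ satisfies the following, for $\ell\ge3$ and intervals contained in $[0,S]$:
\begin{gather}
\varphi(a)-\frac1\ell\int_{a+\ell}^{a+2\ell}\varphi\ \ge\ c\int_a^{a+\ell}\norm g^2-C\big(\norm{g(a)}^2+E(a)\big)-\frac C\ell\int_a^{a+2\ell}\norm g^2,\label{eq:descent}\\
E(a+\ell)\le C\,\cE[a,a+\ell]/\log\ell.\label{eq:log}
\end{gather}
\end{lemma}
\begin{proof}
Let $b=a+\ell$ and $a'\in[a,b]$. Applying \eqref{eq:D} to the truncation along $[a',b]$ gives
\begin{equation}\label{eq:min}
\cE[a',b]\le C\Big(\varphi(a')-\min_{[a',b]}\varphi+\norm{g(a')}^2+E(a')\Big).
\end{equation}
Let $t'$ minimize $\varphi$ on $[a,b]$. By \eqref{eq:compare} on $[t',b+\ell]$, we have $\int_b^{b+\ell}(\varphi-\varphi(t'))\le C\cE[a,b+\ell]$. Together with \eqref{eq:min} for $a'=a$, this proves \eqref{eq:descent}.

Next let $a'\in[a+1,b-1]$. For $t\in[a',b]$,
\[
\varphi(a')-\varphi(t)\le\ip{g(a'),y(a')-y(t)}\le C\sqrt{E(a')\,(b-a')\,\cE[a',b]}.
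\]
So \eqref{eq:min} yields $E(b)\le\cE[a',b]\le C(b-a')E(a')$. Divide by $b-a'$, integrate over $a'$, and use \eqref{eq:basic} to get \eqref{eq:log}.
\end{proof}

The next lemma replaces a signal that nearly satisfies \eqref{eq:Q} by a true run.

\begin{lemma}\label{lem:shadow}
Let $g$ be a signal and let $I=[a,b]$ have length at most $\ell$. Suppose that bounded measurable functions $\varphi$ and $\pi\ge0$ satisfy
\[
\varphi(t')\ge\varphi(t)+\ip{g(t),y(t')-y(t)}-\pi(t)\qquad\forall t,t'\in I.
\]
Put $\Pi(t)=\pi(t)+\int_I\pi$. There is a run $g^\flat$ from time $a$, equal to $g$ before $a$, such that on $I$,
\[
\norm{g^\flat-g}^2\le C_\ell\Pi,\qquad|\varphi^\flat-\varphi|\le C_\ell\big(\Pi+\norm g\sqrt\Pi\big).
\]
\end{lemma}
\begin{proof}
Let $f$ be the envelope of $\Phi(w)=\sup_{t\in I}\{\varphi(t)-\pi(t)+\ip{g(t),w-y(t)}\}$. Then $f$ lies above the affine function
\[
A_t(w)=\varphi(t)-\pi(t)+\ip{g(t),w-y(t)}-\half\norm{g(t)}^2 .
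\]
Since $\Phi(y(t))\le\varphi(t)$, we also have $f(x(t))\le\varphi(t)+\half\norm{g(t)}^2=A_t(x(t))+\pi(t)$. As $f-A_t$ is nonnegative and $1$-smooth,
\[
\norm{\nabla f(x(t))-g(t)}^2\le2\pi(t),\qquad\big|f(x(t))-\varphi(t)-\half\norm{g(t)}^2\big|\le\pi(t).
\]
Let $g^\flat$ be the run on $f$ from time $a$ with the same past. Then $\norm{g^\flat-g}\le\sqrt{2\pi}+\norm{x^\flat-x}$ and $\norm{x^\flat(t)-x(t)}\le C\int_a^t\norm{g^\flat-g}$. Gr\"onwall's inequality gives $\norm{x^\flat-x}^2\le C_\ell\int_I\pi$. Both claims follow from the smoothness of $f$.
\end{proof}

\section{Deviations from the Huber Trajectory}
Fix a run from time $0$ on a function with minimizer $x_\star=0$ and minimum value $0$. We wish to bound
\[
G=Tf(x_N)-\half\norm{x_0}^2 .
\]
Let $R(t)=T-t$ and $P(t)=T-s(t)-1$. These are the values of $z$ and $y$ on the trajectory of Lemma~\ref{lem:lower}. Note that $T/3\le R\le T$ and $|P-R|\le C$. Define
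\[
u=\frac zR,\qquad v=\frac yP,\qquad e=g-u,\qquad q=\ip{g,y}-\varphi .
\]
By \eqref{eq:Q} with the minimizer as the first index, $q\ge0$. Our potential is
\begin{equation}\label{eq:Psi}
\Psi=\frac\varphi P-\half\norm v^2=\half\norm g^2-\half\norm{g-v}^2-\frac qP,\qquad\psi=T\big(\Psi-\Psi(S)\big).
\end{equation}
All of $e,q,\psi$ vanish on the Huber trajectory. We measure the deviation from it by
\[
\mu=\norm e^2+\frac qT,\quad B(t)=\int_0^t\exp\Big(\frac{\tau-t}K\Big)\mu(\tau)\,d\tau,\quad V=\int_0^S\norm e^2,\quad M=\int_0^S\big((1+t)\norm e^2+q\big)\,dt,
\]
with $B(t)=B(S)$ for $t>S$. From these definitions,
\begin{equation}\label{eq:tails}
B(t)+\int_t^S(\mu+B)\le C\min\Big\{\frac M{1+t},\ V+\frac MT\Big\}.
\end{equation}
Since $\dot u=-e/R$, the vector $u$ moves slowly:
\begin{equation}\label{eq:slow}
\int_0^t\exp\Big(\frac{\tau-t}K\Big)\norm{u(\tau)-u(t)}^2d\tau\le\frac{CB(t)}{T^2}.
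\end{equation}
This uses $\int_0^t\exp(-\sigma/K)F^2\,d\sigma\le4K^2\int_0^t\exp(-\sigma/K)\dot F^2\,d\sigma$ for $F(0)=0$, which follows from integration by parts and Cauchy--Schwarz.

\begin{lemma}\label{lem:tilt}
Let $I=[a,b]\subseteq[0,S]$ with $1\le b-a\le\ell$, and put $W(t)=\mu(t)+B(b)$. Let $\tilde g=g-u(a)$, with initial point $x_0-Tu(a)$. There are functions $\tilde\varphi,p$ on $I$ such that
\begin{equation}\label{eq:tilt}
\tilde\varphi(t')\ge\tilde\varphi(t)+\ip{\tilde g(t),\tilde y(t')-\tilde y(t)}+p(t)\big(s(t)-s(t')\big)\qquad\forall t,t'\in I,
\end{equation}
and, on $I$,
\begin{gather*}
\norm{\tilde g-e}^2+E_{\tilde g-e}=O_\ell(B(b)/T^2),\qquad\tilde\varphi=O_\ell(W),\\
p=\frac q{R(a)}+O_\ell(W/T),\qquad\tilde\varphi=\frac{R(a)}T\psi+\mathrm{const}+O_\ell(W/T).
\end{gather*}
In particular, Lemma~\ref{lem:shadow} applies to $(\tilde g,\tilde\varphi)$ with $\pi=C_\ell(q+W)/T$.
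\end{lemma}
\begin{proof}
We have $\tilde z=z-Ru(a)$ and $\tilde y=y-Pu(a)$. The first estimate follows from \eqref{eq:slow} and $\dot u=-e/R$. As $\tilde z(a)=0$, it gives $\norm{\tilde g}^2+\norm{\tilde y}^2=O_\ell(W)$. Put
\[
\tilde\varphi=\varphi-\ip{u(a),y}-\lambda P,\qquad p=\ip{u(a),\tilde g}-\lambda,
\]
with the scalar $\lambda$ chosen so that $\int_I\tilde\varphi=0$. Substitution turns \eqref{eq:Q} into \eqref{eq:tilt}, and gives
\begin{equation}\label{eq:p}
p=\frac{q+\tilde\varphi-\ip{\tilde g,\tilde y}}P,\qquad\Psi=\frac{\tilde\varphi}P-\frac{\norm{\tilde y}^2}{2P^2}+\lambda+\half\norm{u(a)}^2 .
\end{equation}
Average \eqref{eq:tilt} over either of its arguments. Using \eqref{eq:p} and $\int_IW=O_\ell(B(b))$, we get
\[
|\tilde\varphi|\le C_\ell\Big(W+|p|+\int_I|p|\Big)\le C_\ell W+\frac{C_\ell}T\Big(|\tilde\varphi|+\int_I|\tilde\varphi|\Big).
\]
Integrating shows that $\int_I|\tilde\varphi|=O_\ell(B(b))$ for large $T$, and hence that $\tilde\varphi=O_\ell(W)$. The remaining estimates follow from \eqref{eq:p}, because $P=R(a)+O_\ell(1)$ on $I$.
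\end{proof}

Adding \eqref{eq:tilt} to the same inequality with $t,t'$ exchanged gives
\begin{equation}\label{eq:mono}
\norm{\tilde g(t)-\tilde g(t')}^2+\big(p(t)-p(t')\big)\big(s(t)-s(t')\big)\le\ip{\tilde g(t)-\tilde g(t'),\tilde x(t)-\tilde x(t')}.
\end{equation}
Fix $\bar t\ge2$, depending only on $K$, such that $s(t)-s(t')\ge1$ whenever $t-t'\ge\bar t-1$.

\begin{lemma}\label{lem:point}
For $t\ge\bar t$, we have $\mu(t)\le CB(t)$. On an interval $[a,b]$ as in Lemma~\ref{lem:tilt} with $a\ge\bar t$, the oscillation of $\psi$ is $O_\ell(B(b))$. For all $t$,
\begin{equation}\label{eq:psibound}
|\psi(t)|\le C\Big(\mu(t)+B(t)+\int_t^S\mu\Big).
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{eq:mono} on $[t-\bar t,t]$. Bound its right side by $\half\norm{\tilde g(t)-\tilde g(t')}^2+CB(t)$, and average over $t'\in[t-\bar t,t-\bar t+1]$. By Lemma~\ref{lem:tilt}, the result is $\mu(t)\le CB(t)+C\mu(t)/T$, which proves the first claim.

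Lemma~\ref{lem:tilt} also gives $|\psi(t)-\psi(t')|\le C_\ell(W(t)+W(t'))$, and so the second claim. For \eqref{eq:psibound}, connect $t$ to $S$ by unit intervals, starting with $[0,\bar t]$ if $t<\bar t$. The values of $B$ at their right endpoints sum to at most $C(B(t)+\int_t^S\mu)$, and $\psi(S)=0$.
\end{proof}

We can now transfer sufficient descent from $f$ to $\psi$.

\begin{lemma}\label{lem:bulk}
There is $m$, depending only on $K$, such that
\[
\psi(a)\ge c\int_a^S\norm e^2-C\big(B(a+m)+B(S)\big)\qquad\forall a\in[\bar t,S].
\]
\end{lemma}
\begin{proof}
We choose $\ell\ge3$ first and $m\ge2\ell$ afterwards. Let $a\in[\bar t,S-m]$.

Apply Lemmas~\ref{lem:tilt} and~\ref{lem:shadow} on $[a,a+2\ell]$, and apply \eqref{eq:descent} to the resulting run. Using $|\varphi^\flat-\tilde\varphi|\le\norm{\tilde g}^2+C_\ell\Pi$, $\mu(a)\le CB(a)$, and $T/R(a)\in[1,3]$, we obtain
\begin{equation}\label{eq:short}
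\psi(a)-\frac1\ell\int_{a+\ell}^{a+2\ell}\psi\ge c\int_a^{a+\ell}\norm e^2-CB(a)-\frac C\ell\int_a^{a+2\ell}\mu-\frac{C_\ell}T\Big(q(a)+\int_a^{a+2\ell}q\Big).
\end{equation}
The errors $O_\ell(B(a+2\ell)/T)$ have been absorbed by the two middle terms on the right.

The large constant in front of $q$ calls for a second estimate. Apply Lemma~\ref{lem:tilt} on $[a,a+m]$, set $t'=a$ in \eqref{eq:tilt}, and average over $t$. By \eqref{eq:basic} and \eqref{eq:dist} with $w=\tilde y(a)$,
\[
\int_a^{a+m}\ip{\tilde g,\tilde y(a)-\tilde y}\ge-C\big(\norm{\tilde g(a)}^2+\cE_{\tilde g}[a,a+m]\big),
\]
where $C$ does not depend on $m$. Since $s(t)-s(a)\ge t-a-C$, it follows that
\begin{equation}\label{eq:long}
\psi(a)-\frac1m\int_a^{a+m}\psi\ge\frac1m\int_a^{a+m}(t-a)\frac{q(t)}T\,dt-\frac Cm\Big(B(a)+\int_a^{a+m}\mu\Big).
\end{equation}

Now fix $a_0\in[\bar t,S-m]$ and put $X=\int_{a_0}^S\norm e^2$, $Y=\int_{a_0}^Sq/T$, and $Z=B(a_0+m)+B(S)$. For $0\le\sigma\le m$, Lemma~\ref{lem:point} gives
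\[
\int_{a_0}^{S-m}\big(\psi(a)-\psi(a+\sigma)\big)\,da=\int_{a_0}^{a_0+\sigma}\psi-\int_{S-m}^{S-m+\sigma}\psi=\sigma\psi(a_0)+O_m(Z).
\]
Integrate \eqref{eq:short} and \eqref{eq:long} over $a\in[a_0,S-m]$. As $\int_{a_0}^SB\le K(B(a_0)+X+Y)$, we get
\[
\tfrac{3\ell}2\,\psi(a_0)\ge(c\ell-C)X-C_\ell Y-C_{\ell,m}Z,\qquad\tfrac m2\,\psi(a_0)\ge\tfrac m2Y-C(X+Y)-C_mZ.
\]
Fix $\ell$ so large that the first inequality reads $\psi(a_0)\ge c_1X-C_1Y-C_mZ$, with $c_1,C_1>0$ independent of $m$. Adding $4C_1/m$ times the second gives
\[
(1+2C_1)\psi(a_0)\ge c_1X+C_1Y-\frac{4C_1C}m(X+Y)-C_mZ.
\]
A sufficiently large $m$ proves the claim. For $a_0>S-m$, the claim follows directly from Lemma~\ref{lem:point}.
\end{proof}

By \eqref{eq:tails}, $TB(S)=O(M)$. An exact rate for the last iterate requires slightly more.

\begin{lemma}\label{lem:end}
We have $TB(S)=o(M)$.
\end{lemma}
\begin{proof}
Let $A=M/T$. By \eqref{eq:tails} and Lemma~\ref{lem:point}, both $\int_{S/2}^S\mu$ and $\sup_{[S/2,S]}(\mu+B)$ are at most $CA$.

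Fix a large $\ell$, let $t\ge3S/4$, and apply \eqref{eq:mono} on $[t-2\ell,t]$. For $t'\le t-\ell$, its right side is at most $CA\sqrt\ell$ by \eqref{eq:basic}, while $s(t)-s(t')\ge\ell/2$. Thus $p(t)\le p(t')+CA/\sqrt\ell$. Averaging over $t'$ gives $q(t)/T\le CA/\sqrt\ell+o(A)$. Since $\ell$ is arbitrary, $q/T=o(A)$ uniformly on $[3S/4,S]$. Hence $q$ contributes $o(A)$ to $B(S)$.

Next apply Lemmas~\ref{lem:tilt} and~\ref{lem:shadow} on $[S-\ell,S]$, where now $\pi=o(A)$. Inequality \eqref{eq:log} for the resulting run gives $E_e(S)\le CA/\log\ell+o(A)$. Again $\ell$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:master}
For every $b\in[\bar t,S]$,
\begin{align}
G&\le CV-c\Big(M+\int_0^S|\psi|\Big),\label{eq:crude}\\
G&\le-\int_0^b(\psi+q-\kappa_e)+\frac{CM}b+o(M).\label{eq:fine}
\end{align}
\end{lemma}
\begin{proof}
Let $w=P(v-u)=y-Pu$. Since $P(t)-R(t)=\int_0^t\omega(t,\tau)\,d\tau-1$,
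\begin{equation}\label{eq:w}
w(t)=\int_0^t\omega(t,\tau)\big(g(\tau)-u(t)\big)\,d\tau-e(t).
\end{equation}
By \eqref{eq:slow}, $\norm w^2=O(\mu+B)$ and $\ip{e,w}=\kappa_e+O((\mu+B)/T)$. Using \eqref{eq:Psi} and $g-v=e-w/P$, we compute
\[
\frac d{dt}\Big(\half R\norm u^2\Big)=\half\norm e^2-\half\norm g^2=-\Psi-\frac qP+\frac{\ip{e,w}}P-\frac{\norm w^2}{2P^2}.
\]
Multiply by $T$ and integrate. Since $1-C/T\le T/P\le1+C(1+t)/T$,
\begin{equation}\label{eq:flow}
\half TR(S)\norm{u(S)}^2-\half\norm{x_0}^2\le-\int_0^S(T\Psi+q-\kappa_e)+O(M/T).
\end{equation}

In the next display, functions outside the integral are evaluated at $S$. Expanding $v=u+w/P$ and using \eqref{eq:w}, \eqref{eq:slow}, and $\mu(S)\le CB(S)$ gives
\begin{align*}
f(x_N)&=P\Psi+\half P\norm v^2+\half\norm g^2\\
&=P\Psi+\half R\norm u^2+\half\int_0^S\omega(S,\tau)\norm{g(\tau)}^2d\tau+O(B(S)).
\end{align*}
By \eqref{eq:Psi}, $\half\norm{g(\tau)}^2=\Psi(S)+\psi(\tau)/T+O(\mu(\tau)+B(\tau)/T^2)$. By \eqref{eq:tails} and \eqref{eq:psibound}, $\int_0^S|\omega(S,\tau)\psi(\tau)|\,d\tau=O(M/T)$. Our choice of $T$ makes $P(S)=s_N$, so $P(S)+\int_0^S\omega(S,\tau)\,d\tau=S$. With Lemma~\ref{lem:end}, these facts give
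\[
Tf(x_N)=ST\Psi(S)+\half TR(S)\norm{u(S)}^2+o(M).
\]
Combining this with \eqref{eq:flow} yields
\begin{equation}\label{eq:G}
G\le-\int_0^S(\psi+q-\kappa_e)+o(M).
\end{equation}
Lemmas~\ref{lem:bulk} and~\ref{lem:end} and \eqref{eq:tails} show that $\int_b^S(\psi-\kappa_e)\ge-CM/b-o(M)$, which proves \eqref{eq:fine}. Together with \eqref{eq:psibound} on $[0,\bar t]$, they also show that
\[
\int_0^S\psi\ge c\int_0^St\norm e^2dt-CV-o(M),\qquad\int_0^S\psi\ge\int_0^S|\psi|-CV-o(M).
\]
Insert the mean of these two bounds in \eqref{eq:G} and use $\int_0^S|\kappa_e|\le CV$ to get \eqref{eq:crude}.
\end{proof}

\section{The Exact Rate}
By \eqref{eq:fine}, only the beginning of the trajectory remains to be understood. We first find a time at which a slightly modified run is at its best point so far.

\begin{lemma}\label{lem:record}
Let $C_0>0$ depend only on $K$, and let $n\le S$ be large. Suppose a run from time $0$ satisfies $\int_0^n(|\varphi|+(1+t)\norm g^2)\,dt\le C_0$. Then there are $b\in[n^{1/4}/2,n^{1/2}]$ and $U>0$ such that $b$ minimizes $\varphi-U^2s$ on $[0,b]$, and
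\[
U^2b^2\le C/\log n,\qquad\varphi(b)\ge-C/n,\qquad\norm{g(b)}^2+E(b)\le C/b.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:compare} on $[a,n]$, we have $\varphi(a)\ge-C/n$ for all $a\le n/2$. The bound on $\int|\varphi|$ gives some $t^*\in[n^{1/4},n^{1/2}]$ with $|\varphi(t^*)|\le4C_0/(t^*\log n)$. Put $U^2=20C_0/((t^*)^2\log n)$, and let $b$ minimize $\varphi-U^2s$ on $[0,t^*]$. Then
\[
U^2\big(s(t^*)-s(b)\big)\le\varphi(t^*)-\varphi(b)\le5C_0/(t^*\log n).
\]
Hence $s(t^*)-s(b)\le t^*/4$, and so $b\ge t^*/2$. The last claim follows from the bound on $\int(1+t)\norm g^2$.
\end{proof}

In this situation, consider the run on $\bar f(x,\xi)=f(x)+U\xi$ from $(x_0,0)$. Its data are
\begin{equation}\label{eq:bar}
\bar g=(g,U),\quad\bar y=\big(y,-U(s+1)\big),\quad\bar\varphi=\varphi-U^2s-\half U^2,\quad\bar\kappa=\kappa+O(U^2).
\end{equation}
The truncation of $\bar f$ along $[0,b]$ is minimized at $\bar y(b)$, and $\norm{\bar z(b)-\bar y(b)}^2\le C/b$.

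The next lemma is our only use of (O). It introduces a distant minimizer in an extra dimension in order to strengthen a worst-case guarantee. Implicit strengthenings of such guarantees are also studied in~\cite{GW}.

\begin{lemma}\label{lem:cone}
If (O) holds, then in Lemma~\ref{lem:record},
\[
\int_0^b(\varphi-\kappa)\ge c\int_0^b\norm g^2-\frac C{\log n}.
\]
\end{lemma}
\begin{proof}
Let $\Lambda=1+1/K$ and $\theta=1-1/\Lambda$. Translate the truncation of $\bar f$ so that $\bar y(b)=0$ and its minimum value is $0$. This function is also $\Lambda$-smooth, and its interpolation variables for that class are
\[
y'=\bar y+\theta\bar g,\qquad\varphi'=\bar\varphi-\bar\varphi(b)+\tfrac\theta2\norm{\bar g}^2 .
\]
These satisfy \eqref{eq:Q} on $[0,b]$, as well as $\varphi'\ge0$ and $q':=\ip{\bar g,y'}-\varphi'\ge0$. For $\eta\ge0$, define on a space of one more dimension
\[
\Phi_\eta(w,\chi)=\max\Big\{0,\ \max_{t\le b}\big(\ip{\bar g(t),w}-(1-\eta\chi)q'(t)\big)\Big\}.
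\]
Let $f_\eta$ be the infimal convolution of $\Phi_\eta$ with $\frac\Lambda2\norm\cdot^2$. Run the method on $f_\eta$ from $(\bar x_0,0)$. Write $x_\eta,z_\eta,g_\eta$ for the result and $y_\eta=x_\eta-g_\eta/\Lambda$, so that $g_\eta\in\partial\Phi_\eta(y_\eta)$.

For $\eta>0$, the function $\Phi_\eta$ is minimized at $w_\eta=(0,1/\eta)$ and is positively homogeneous about this point. Hence $\ip{g_\eta,y_\eta-w_\eta}=\Phi_\eta(y_\eta)$. It is nondecreasing in $\chi$, so $\ip{g_\eta,w_\eta}\ge0$. Therefore
\[
\int_b^S\ip{g_\eta,z_\eta-w_\eta}\le\int_b^S\ip{g_\eta,z_\eta}\le\half\norm{z_\eta(b)}^2 .
\]
Condition (O) at $w_\eta$ now gives
\[
0\le\int_0^S\ip{g_\eta,z_\eta-w_\eta}\le\int_0^b\big(\Phi_\eta(y_\eta)+\ip{g_\eta,z_\eta-y_\eta}\big)+\half\norm{z_\eta(b)}^2 .
\]
As $\eta\to0$, the functions $\Phi_\eta$ and $\nabla f_\eta$ converge locally uniformly, and the run on $f_0$ reproduces \eqref{eq:bar} on $[0,b]$. Thus
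\[
0\le\int_0^b\Big(\bar\varphi-\bar\varphi(b)-\bar\kappa-\tfrac\theta2\norm{\bar g}^2\Big)+\half\norm{\bar z(b)-\bar y(b)}^2 .
\]
By \eqref{eq:bar}, $\int_0^b(\varphi-\kappa)\ge\frac\theta2\int_0^b\norm g^2+b\varphi(b)-CU^2b^2-C/b$. The bounds of Lemma~\ref{lem:record} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:lower}, it suffices to show that $G\le0$ for every trajectory. Suppose $G>0$. By \eqref{eq:crude}, $V>0$, and we rescale so that $V=1$. Then \eqref{eq:crude} gives $M+\int_0^S|\psi|\le C$.

Fix a large $n$ and apply Lemmas~\ref{lem:tilt} and~\ref{lem:shadow} on $[0,n]$. Here $R(0)=T$ and $\int_0^n\pi=O_n(1/T)$. After adding a constant to its objective, the resulting run from time $0$ satisfies
\[
\int_0^n\big(\norm{g^\flat-e}^2+|\varphi^\flat-\psi|+|\kappa^\flat-\kappa_e|\big)=o(1).
\]
So Lemmas~\ref{lem:record} and~\ref{lem:cone} apply to this run, with $C_0$ independent of $n$. For the resulting $b$, we have $\int_0^b\norm e^2\ge1-M/b$. Since $q\ge0$, inequality \eqref{eq:fine} yields
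\[
G\le-c+\frac C{\log n}+o(1).
\]
Choose $n$ and then a lower bound on $S$, both in terms of $K$ alone, to make the right side negative. This is a contradiction. As $|s_N-S|\le C$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overshoot}]
Write $\zeta$ for any nonnegative quantity that becomes uniformly small when $n$ is large and $S$ is large in terms of $n$. Take a trajectory with $x_\star=0$, $\inf f=0$, and $\norm{x_0}\le1$.

By \eqref{eq:D}, $\int_0^S\norm g^2\le C$. Then \eqref{eq:dist} with $w=0$ gives $\norm z\le C$ and $\int_0^S\varphi\le C$. Integrating \eqref{eq:D} over $a$ gives $\int_0^St\norm g^2dt\le C$. So Lemma~\ref{lem:record} applies. Let $\Delta=\norm{y(b)}\le C$. We claim that
\begin{equation}\label{eq:sandwich}
\max\big\{\norm{x_N}^2,\ 2Tf(x_N)\big\}-\zeta\ \le\ \Delta^2\ \le\ \min\big\{\rho(h)^2,\ 2Tr(h)\big\}+\zeta .
\end{equation}
Taking suprema over trajectories in \eqref{eq:sandwich} proves the theorem.

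For the left inequality, \eqref{eq:dist} gives $\norm{z(S)}^2\le\norm{z(b)}^2+C/b$, and so $\norm{x_N}^2\le\Delta^2+\zeta$. Next, $\norm u\le C/T$, so $V\le C$. Since $G\ge-\half$, inequality \eqref{eq:crude} shows that $M\le C$ and $f(x_N)\le C/T$. In particular $T\Psi(S)\le C/T$. On $[0,b]$ we therefore have $e=g+o(1)$ and $\psi\ge\varphi-o(1)$. By \eqref{eq:fine} and \eqref{eq:dist},
\[
G\le-\int_0^b\big(\ip{g,y}-\kappa\big)+\zeta=\half\norm{z(b)}^2-\half\norm{x_0}^2+\zeta .
\]
Hence $2Tf(x_N)\le\Delta^2+\zeta$.

For the right inequality, let $\Phi$ be the function \eqref{eq:trunc} built from the data \eqref{eq:bar} on $[0,b]$, shifted to have minimum $0$. It vanishes at $w_1=\bar y(b)$. It also vanishes at $w_0=(0,-U(s(b)+1))$, where its affine pieces equal $-q(t)-\varphi(b)\le0$. Moreover, $\norm{w_1-w_0}=\Delta$ and $\norm{(x_0,0)-w_0}\le1+\zeta$.

For $\eta\in\{0,\Delta/T\}$, run the method from $(x_0,0)$ on the envelope $\hat f$ of $\hat\Phi=\Phi+\eta\norm{\cdot-w_0}$. This function has minimum $0$ at $w_0$. Adding an $\eta$-Lipschitz convex function changes the gradient of an envelope by at most $\eta$. By Gr\"onwall's inequality, the new run is within $o(1)$ of the run on $\bar f$ throughout $[0,b]$. Hence
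\[
\hat f(\hat x(b))\le\eta\Delta+\half\norm{\hat x(b)-w_1}^2\le\zeta .
\]
By \eqref{eq:D}, $\cE_{\hat g}[b,S]\le\zeta$, so $\hat x,\hat y,\hat z$ stay within $\zeta$ of each other on $[b,S]$. Also,
\[
\ip{\hat g,\hat y-w_1}\ge\hat\Phi(\hat y)-\hat\Phi(w_1)\ge-\eta\norm{\hat y-w_1}.
\]
As $\eta S\le C$, identity \eqref{eq:dist} gives $\norm{\hat z(t)-w_1}^2\le\zeta+2\eta\int_b^t\norm{\hat z-w_1}$. This implies $\norm{\hat z(S)-w_1}\le\zeta+\eta S$.

For $\eta=0$, we get $\norm{\hat x_N-w_0}\ge\Delta-\zeta$. For $\eta=\Delta/T$, we get $\hat f(\hat x_N)\ge\eta\norm{\hat y(S)-w_0}\ge\eta(\Delta/2-\zeta)$. These two instances prove the right inequality in \eqref{eq:sandwich}.
\end{proof}

\section{Verification of the Conditions}\label{sec:apps}
Associate with a method the symmetric $N\times N$ matrix $A$ with entries
\[
A_{kk}=\gamma_k,\qquad A_{kj}=A_{jk}=\sqrt{\gamma_k/\gamma_j}\,(\gamma_j-h_{kj})\quad\text{for }j<k<N.
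\]
The condition $A\prec2I$ extends the stepsize restriction $\alpha<2$. It is a form of the circle contractivity condition for Runge--Kutta methods~\cite{DJ}.

\begin{theorem}\label{thm:test}
Suppose (M) holds and $A\preceq(2-\delta)I$ for some $\delta\in(0,2)$. Then (M), (D), and (O) hold with a constant depending only on $K$ and $\delta$.
\end{theorem}
\begin{proof}
Constants may now depend on $\delta$. For a signal that is constant on steps and vanishes before $t_i$,
\begin{equation}\label{eq:passive}
\int_{t_i}^{t_l}\kappa=\half\sum_{i\le j,k<l}A_{kj}\sqrt{\gamma_j\gamma_k}\ip{g_j,g_k}-\sum_{i\le k<l}\gamma_k\norm{g_k}^2\le-\frac\delta2\int_{t_i}^{t_l}\norm g^2 .
\end{equation}
On a $(1+\delta/2)$-smooth convex function, cocoercivity gives $\ip{g,y-x_\star}\ge-\frac\delta2\norm g^2$. So \eqref{eq:dist} and \eqref{eq:passive} prove (O).

For (D), take a run from $a_0=t_i$ as in that condition, with $\inf f=0$. Let $a\ge a_0$ and $b=\min\{a+m,S\}$, where $m$ is to be chosen. Apply \eqref{eq:passive} to the full steps in $[a,b]$. Bound the partial steps by \eqref{eq:basic}, and the effect of earlier gradients by Young's inequality. This gives
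\[
\int_a^b\kappa\le-\frac\delta4\int_a^b\norm g^2+CJ(a),\qquad J(a)=\norm{g(a)}^2+E(a)+\mathbf 1_{\{b<S\}}E(b).
\]
By \eqref{eq:Q} and \eqref{eq:dist} with $w=y(a)$,
\[
\frac\delta4\int_a^b\norm g^2\le\int_a^b\big(\varphi(a)-\varphi(t)\big)\,dt+CJ(a).
\]
Integrate over $a\in[a_0,S]$, and let $I=[a_0,\min\{a_0+m,S\}]$. Since $\varphi\ge0$,
\[
\frac\delta4\int_{a_0}^S\min\{m,t-a_0\}\norm{g(t)}^2dt\le m\int_I\varphi+C\cE[a_0,S].
\]
Here $C$ is independent of $m$. Choosing $m=8C/\delta$ bounds $\int_{a_0}^S\norm g^2$ by a constant times $E(a_0)+\int_I(\varphi+\norm g^2)$. On $I$, smoothness and Gr\"onwall's inequality give $\varphi+\norm g^2\le2f(x)\le C_m(f(x_i)+E(a_0))$. This proves (D). All three conditions weaken as $K$ grows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
We check that (M) holds with $K=2$ and that $A\preceq(2-\delta)I$. Theorems~\ref{thm:test} and~\ref{thm:main} then apply.

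(a) Take $\gamma_j=\alpha_j$. Then $h_{kj}=\gamma_j$ and $A$ is diagonal.

(b) Take $\gamma_j=\alpha$, $x_k=z_{k-\nu_k}$ for $k<N$, and $x_N=z_N$. Then $\gamma_j-h_{kj}\in\{0,\alpha\}$. It vanishes unless $k-j\le\nu$, in which case $t_k-t_j\le1$. The row sums of $A$ are at most $(2\nu+1)\alpha$.

(c) Take $\gamma_j=\alpha_j/(1-\beta)\le2(1-\beta)$. Then $\gamma_j-h_{kj}=\gamma_j\beta^{k-j}\le\gamma_je^{-(t_k-t_j)/2}$. Also $A_{kj}=\sqrt{\gamma_k\gamma_j}\,\beta^{|k-j|}$, so the row sums are at most $\frac{1+\beta}{1-\beta}\max_j\gamma_j\le2-\delta$.

(d) Take $\gamma_j=\alpha$. Then $h_{k,k-1}=2\alpha$ and $h_{kj}=\alpha$ otherwise. So $A$ is tridiagonal, with absolute row sums at most $3\alpha$.
\end{proof}

Theorem~\ref{thm:main} also applies beyond the eigenvalue test. The last example allows large momentum that varies arbitrarily, as it does under restart rules.

\begin{corollary}\label{cor:momentum}
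Fix $\alpha\in(0,1)$ and $\beta\in[0,1)$. There are $n$ and $N_0$, depending only on $\alpha$ and $\beta$, such that the method
\[
w_k=x_k-\alpha g_k,\qquad x_{k+1}=w_k+\beta_{k+1}(w_k-w_{k-1}),\qquad w_{-1}=x_0,
\]
satisfies \eqref{eq:huber} for all $N\ge N_0$ and all $\beta_k\in[0,\beta]$ with $\beta_1=\dots=\beta_n=0$.
\end{corollary}
\begin{proof}
Constants now depend only on $\alpha$ and $\beta$. We have $h_{kj}=\alpha\sum_{l=j}^k\beta_{j+1}\cdots\beta_l$, so (M) holds with $\gamma_j=h_{Nj}$, and $s_N\ge N\alpha$.

Let $m_k=(w_{k-1}-w_k)/\alpha$, so that $m_0=g_0$ and $m_k=\beta_km_{k-1}+g_k$. Let $f$ be convex and $(1/\alpha)$-smooth. By interpolation, the quantity $f(x_k)-\frac\alpha2\norm{g_k}^2\ge\inf f$ decreases from $k-1$ to $k$ by at least
\[
\ip{g_k,w_{k-1}-w_k}=\alpha\big(\norm{m_k}^2-\beta_k\ip{m_{k-1},m_k}\big).
\]
Summing over $k>i$ gives
\[
\sum_{k\ge i}\norm{g_k}^2\le C\big(f(x_i)-\inf f+\norm{m_i}^2\big).
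\]
This implies (D), because $\norm{m_i}^2\le C\sum_{j\le i}\beta^{i-j}\norm{g_j}^2$.

The first $n$ steps are gradient steps. They decrease $\norm{z-x_\star}^2$ by at least $2\alpha n(f(x_n)-\inf f)$. They also leave no memory, since $m_n=g_n$ and $h_{kj}=\gamma_j$ for $j<n$. The remaining steps therefore increase $\norm{z-x_\star}^2$ by at most
\[
2\int_{t_n}^S\ip{g,x-z}\le C\sum_{k\ge n}\norm{g_k}^2\le C\big(f(x_n)-\inf f\big).
\]
For $n\ge C/(2\alpha)$, this proves (O), and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
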